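# The Price of Path-wise Regularization in Discrete Flow Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much path-wise KL regularization overcharges in reward fine-tuning of Discrete Flow Matching (DFM) models, and we remove the overcharge. Consider the mixture path with a uniform source, sequences of length $d$, and exponential tilts of range $B\ge5$. The worst-case ratio of the cheapest path-wise KL to the terminal KL is $\Theta(\min\{d,\sqrt{dB}\})$, uniformly over vocabularies of size at least three. We also show that, for *every* data distribution, the source noise asymptotically determines every additive statistic of the generated sequence. At any fixed regularization strength, path-wise fine-tuning on such statistics therefore does nothing as $d\to\infty$. Finally, we give rollout regularizers that upper bound the terminal KL and total variation and are tight at the optimum. They keep the original sampler and need no additional network. The KL version has a unique optimum, the exact flow matching model of the reward-tilted distribution.

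## 1 Introduction

We give a sharp comparison between regularizing the trajectories of a discrete flow and regularizing its samples. We also show how to obtain the second from quantities computed along the first.

DFM (Campbell et al., 2024; Gat et al., 2024) generates sequences with a Continuous-Time Markov Chain (CTMC). Reward fine-tuning usually keeps this chain near a pretrained one through a path-wise KL penalty (Wang et al., 2025). In their policy optimization framework DoMinO, Su et al. (2026) argue that this penalty may be needlessly restrictive, because naturalness concerns only the final sample. They aim at the terminal Total Variation (TV) distance instead and prove upper bounds on it.

This leaves two questions. How restrictive is a path-wise penalty? Can a tractable penalty lose nothing relative to the terminal one? Upper bounds answer neither. Indeed, DoMinO's generalized KL regularizer is itself a path-wise KL with its arguments exchanged.

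With a masked source, the path-wise penalty loses nothing, since the initial state is deterministic. With a uniform source, one might expect a small loss, since the sampler keeps redrawing every token. We show that the loss grows polynomially in $d$. The sampler can make global decisions at times of order $d^{-1/2}$, when its own randomness is still negligible next to the fluctuations of the source.

**Contributions.** We prove three main results.

- **Sharp price.** The worst-case overcharge is $\Theta(\min\{d,\sqrt{dB}\})$ (Theorem 5.1). Tuning the regularization coefficient does not repair it (Corollary 5.2).
- **Every data distribution.** Two runs from the same source noise nearly agree on any additive statistic, with no assumption on the data (Theorem 5.3). Path-wise fine-tuning at fixed strength then has vanishing effect on such rewards (Corollary 5.4). The generalized KL regularizer also has an unbounded price (Proposition 5.5).
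- **Exact terminal regularization.** A likelihood ratio between two chains defined by the same posterior network has price one, for both KL and TV. For KL, we characterize equality and show that the objective has no spurious local maximum over posteriors (Theorem 5.6).

## 2 Related Works

**Path-wise Regularization.** Domingo-Enrich et al. (2025) identify the bias of KL-regularized control when the initial and terminal states are dependent. They remove it with a memoryless sampler, while Uehara et al. (2024) learn a new initial law. In discrete spaces, So et al. (2026) work with memoryless references. Guo et al. (2026) handle a non-memoryless random-walk reference with a second network. Dong et al. (2026) measure the gap between path-wise and terminal KL numerically for continuous flows. The existence of a bias is thus known. To our knowledge, neither its order for DFM nor a distribution-free determinism theorem was known.

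**Terminal Objectives.** Passaro et al. (2026) add sample-based penalties such as maximum mean discrepancy. Chen et al. (2026) approach the tilted law of a masked model through successive posterior-matching problems. We study penalties on rollouts of the unchanged DFM sampler.

**Techniques.** Forward–backward likelihood ratios are classical (Crooks, 1999; Neal, 2001). Vargas et al. (2024) tie both directions to one control, Holderrieth et al. (2025) use such ratios for CTMC samplers, and He et al. (2025) use them to evaluate diffusion densities. Our regularizer applies this idea to the DFM posterior. Our contribution there is the resulting objective, its equality case and its convexity. The proof of Theorem 5.3 uses a propagation-of-chaos coupling in the style of Sznitman (1991). Biroli et al. (2024) study early mode selection in Gaussian diffusion.

## 3 Preliminaries

**Policies.** Let $V$ be a vocabulary of size $M$, and let the token source $\mu$ have full support on $V$. Write $x^{i\leftarrow b}$ for $x\in V^d$ with token $i$ replaced by $b$, and $x^{-i}$ for the other tokens.

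A *policy* is a CTMC started from $\mu^{\otimes d}$ that changes one token at a time. Its rates are measurable and bounded on $[0,T]$ for each $T<1$, and it almost surely makes finitely many jumps on $[0,1)$. Its *terminal law* is the law of $X_1:=X_{1-}$.

Let $D(a,b)=a\log(a/b)-a+b$, extended to vectors by summation. For scalars,
$$
(\sqrt a-\sqrt b)^2\le D(a,b),\qquad \frac{(a-b)^2}{2\max(a,b)}\le D(a,b)\le\frac{(a-b)^2}{b}. \tag{3.1}
$$
For policies with rates $v,u$ and path laws $Q,P$, Girsanov's formula on $[0,T]$, followed by $T\uparrow1$, gives
$$
\mathrm{KL}(Q\|P)=\mathbb E_Q\int_0^1\sum_{y\ne X_t}D\big(v_t(X_t\to y),u_t(X_t\to y)\big)\,dt. \tag{3.2}
$$

**Discrete Flow Matching.** Draw $Z\sim p$. Independently for each $i$, let $Y_t^i$ equal $Z^i$ with probability $t$ and a fresh draw from $\mu$ otherwise. The laws $p_t$ of $Y_t$ form the *mixture path*. Other schedulers running from $0$ to $1$ are time changes of this one.

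A *posterior policy* is specified by distributions $\rho_t^i(\cdot|x)$ on $V$ and has rates
$$
v_t(x\to x^{i\leftarrow b})=\frac{\rho_t^i(b|x)}{1-t},\qquad b\ne x^i. \tag{3.3}
$$
The *exact posterior* of $p$ is $\rho_t^i(b|x)=\Pr(Z^i=b\mid Y_t=x)$. Unless stated otherwise, the reference model uses this posterior. We denote its rates by $u$ and its path law by $P$.

For fixed $(t,i,x^{-i})$, let $\pi$ be the law of $Z^i$ given $Y_t^{-i}=x^{-i}$, and put $m=(1-t)\mu+t\pi$. Then $p_t(x)=p_t^{-i}(x^{-i})m(x^i)$. Bayes' rule and the product rule give
$$
u_t(x\to x^{i\leftarrow b})=\frac{\mu(x^i)\pi(b)}{m(x^i)},\qquad
\partial_tp_t(x)=\sum_i p_t^{-i}(x^{-i})\big(\pi(x^i)-\mu(x^i)\big). \tag{3.4}
$$
Hence $P$ has marginals $p_t$, and its expected total jump rate is at most $d$.

## 4 Terminal Regularization by Tied Reversal

### 4.1 Problem Statement

Given a reward $r$ and $\beta>0$, the terminal objective $\mathbb E_q r-\beta\,\mathrm{KL}(q\|p)$ is maximized by $q^\star\propto p\,e^{r/\beta}$. The path-wise objective is $\mathbb E_Q r(X_1)-\beta\,\mathrm{KL}(Q\|P)$. A policy cannot change the initial law, so the Gibbs variational principle applies conditionally on $X_0$. The maximizer is the Doob transform
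$$
\frac{dQ_\beta}{dP}=\frac{e^{r(X_1)/\beta}}{\mathbb E_P[e^{r(X_1)/\beta}\mid X_0]}. \tag{4.1}
$$

Call $q$ a *$B$-tilt* of $p$ if $q\propto pe^{\varphi}$ with $\max\varphi-\min\varphi\le B$. Define
$$
\mathcal C(q|p)=\inf_{\text{policies }Q\text{ with terminal law }q}\mathrm{KL}(Q\|P),\qquad
\Gamma(d,B)=\sup_{p}\ \sup_{B\text{-tilts }q\ne p}\frac{\mathcal C(q|p)}{\mathrm{KL}(q\|p)}.
$$
We call $\Gamma$ the *price* of path-wise regularization. Data processing gives $\Gamma\ge1$.

### 4.2 The Regularizers

The forward rates (3.3) use the posterior's mass on other tokens. We use its mass on the current token to define backward rates:
$$
\bar v_t(x\to x^{i\leftarrow a})=\frac{\mu(a)\,\rho_t^i(x^i|x)}{(1-t)\mu(x^i)+t},\qquad a\ne x^i. \tag{4.2}
$$
For a trajectory $X$, put
$$
\ell^\rho(X)=\log\mu^{\otimes d}(X_0)+\sum_{\text{jumps }t}\log\frac{v_t(X_{t-}\to X_t)}{\bar v_t(X_t\to X_{t-})}
+\int_0^1\sum_{y\ne X_t}(\bar v_t-v_t)(X_t\to y)\,dt. \tag{4.3}
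$$
Let $\ell^{\rm ref}$ be the same expression for the reference posterior. With $Q$ the path law of $\rho$, the *tied-reversal regularizers* are
$$
\mathcal R_{\rm KL}(\rho)=\mathbb E_Q[\ell^\rho-\ell^{\rm ref}],\qquad
\mathcal R_{\rm TV}(\rho)=\mathbb E_Q\big[(1-e^{\ell^{\rm ref}-\ell^\rho})_+\big].
$$
Both evaluate the two networks only at states visited by the rollout.

For a parameterized posterior $\rho^\theta$, whenever differentiation under the expectation is valid,
$$
\big(r(X_1)-\beta(\ell^\theta-\ell^{\rm ref})\big)\nabla_\theta\log Q^\theta(X)-\beta\nabla_\theta\ell^\theta
$$
is an unbiased estimate of the gradient of $J(\rho):=\mathbb E_Qr(X_1)-\beta\mathcal R_{\rm KL}(\rho)$. Here $Q^\theta(X)$ is the trajectory density.

## 5 Theoretical Analysis

We first determine the worst-case price. We then give an obstruction that holds for all data distributions, and finally show that tied reversal removes both.

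### 5.1 The Sharp Price

**Theorem 5.1 (Price of Path-wise Regularization).** For every $\mu$, $d\ge1$ and $B>0$,
$$
\Gamma(d,B)\le\min\big\{d+1,\ 7\sqrt{d(1+B)}\big\}.
$$
If $\mu$ is uniform, $M\ge3$ and $B\ge5$, then for a universal constant $c>0$,
$$
\Gamma(d,B)\ge c\min\big\{d,\sqrt{dB}\big\}.
$$

*Proof.* Appendices A.1 and A.2 prove the two bounds. ∎

The upper bound comes from a policy that pays $O((1+B)/t)$ per unit of divergence that appears along the mixture path at time $t$.

The lower bound needs only two modes. Split $V=V_0\sqcup V_1$ with $|V_1|=\lfloor M/3\rfloor$, let $\nu_j$ be uniform on $V_j$, and set
$$
p=(1-w)\nu_0^{\otimes d}+w\nu_1^{\otimes d},\qquad \frac{w}{1-w}=e^{-N}. \tag{5.1}
$$
For $N=5$, raising $w$ to $0.9$ has constant terminal KL but path-wise cost $\Theta(\sqrt d)$.

Lowering $\beta$ cannot compensate, because other changes remain cheap.

**Corollary 5.2 (No Coefficient Works).** Fix a uniform source with $M\ge3$. Take (5.1) with $N=5$ and append $n=\lceil d^{1/8}\rceil$ independent uniform tokens. For a fixed motif $z\in V^n$, let
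$$
r=\mathbf 1\{\text{first block lies in }V_1^d\}+d^{-1/4}\,\mathbf 1\{\text{second block equals }z\}.
$$
The terminal optimum at $\beta=1/8$ has reward at least $0.95$, has bounded KL from the reference, and outputs the motif with probability $o(1)$. For every $\beta>0$, the path-wise optimum either has reward at most $1/2+o(1)$ or outputs the motif with probability $1-o(1)$. The error terms are uniform in $\beta$.

The second reward term can be read as a vanishing reward-model error. The path-wise optimum collapses onto this error before it attains a high true reward. Appendix A.4 contains the proof.

### 5.2 An Obstruction for Every Data Distribution

Call $F$ *additive* if $F(x)=d^{-1}\sum_i f_i(x^i)$ with $f_i:V\to[0,1]$. Examples are GC content, token frequencies and normalized Hamming distance to a template.

**Theorem 5.3 (The Source Determines Additive Statistics).** There is a constant $C$, depending only on $\min_a\mu(a)$, such that for every $d\ge2$, every $p$ on $V^d$ and every additive $F$,
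$$
\mathbb E|F(X_1)-F(X_1')|\le \frac{C}{\sqrt{\log d}}.
$$
Here $X,X'$ are runs of $P$ that share $X_0$ and are conditionally independent given it.

*Proof.* The argument is in Appendix A.3. ∎

**Corollary 5.4 (Path-wise Fine-Tuning Has Vanishing Effect).** Fix $\mu$, $\beta>0$ and a Lipschitz function $G:[0,1]^k\to[0,1]$. Let $r=G(F_1,\dots,F_k)$ with each $F_j$ additive. Uniformly over $p$ and the $F_j$,
$$
\mathrm{TV}(Q_\beta,P)=O\big(1/\sqrt{\log d}\big),\qquad\text{whereas}\qquad
\mathbb E_{q^\star}r-\mathbb E_pr\ge(1-e^{-1/\beta})\operatorname{Var}_p(r).
$$

DoMinO's generalized KL regularizer integrates $D(u,v)$ in place of $D(v,u)$. It is defined on reference trajectories, where it equals $\mathrm{KL}(P\|Q)$, and is computed on policy rollouts. Both versions overcharge.

**Proposition 5.5 (Generalized KL).** Fix a uniform source with $M\ge3$, take (5.1) with $N=5$, and let $d\to\infty$.

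1. Every policy that raises $w$ to $0.9$ has $\mathbb E_Q\int_0^1\sum_{y\ne X_t}D\big(u_t(X_t\to y),v_t(X_t\to y)\big)\,dt\ge c\sqrt d$.
2. For fixed $\varepsilon\in(0,1/2)$, every policy that raises $w$ to $w+\varepsilon$ has $\mathrm{KL}(P\|Q)\ge\varepsilon-o(1)$, although $\mathrm{KL}(p\|q)=O(\varepsilon^2)$.

Appendix A.4 proves both consequences.

### 5.3 Exactness of Tied Reversal

**Theorem 5.6 (Exact Terminal Regularization).** Let $p$ have full support, and let $\rho$ be any posterior policy, with terminal law $q$.

1. **Upper bounds.** We have $\mathcal R_{\rm TV}(\rho)\ge\mathrm{TV}(q,p)$ and $\mathcal R_{\rm KL}(\rho)=\mathrm{KL}(q\|p)+\mathrm{Gap}(\rho)$, where $\mathrm{Gap}(\rho)\in[0,\infty]$ does not depend on $p$.
2. **Equality.** $\mathrm{Gap}(\rho)=0$ if and only if $\rho_t$ is the exact posterior of $q$ for almost every $t$. In that case also $\mathcal R_{\rm TV}(\rho)=\mathrm{TV}(q,p)$.
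3. **Optima.** Up to a null set of times, the exact posterior $\rho^\star$ of $q^\star$ is the unique maximizer of $J$, and
$$
J(\rho^\star)-J(\rho)=\beta\big(\mathrm{KL}(q\|q^\star)+\mathrm{Gap}(\rho)\big).
$$
Moreover, $\max_\rho\{\mathbb E_Q r-\beta\mathcal R_{\rm TV}\}=\max_q\{\mathbb E_qr-\beta\,\mathrm{TV}(q,p)\}$.
4. **No spurious local maximum.** If $J(\rho)>-\infty$, there is a pointwise continuous curve $(\rho^\alpha)_{\alpha\in[0,1]}$ of posterior policies from $\rho$ to $\rho^\star$ with $J(\rho^\alpha)\ge(1-\alpha)J(\rho)+\alpha J(\rho^\star)$.

*Proof.* The argument is in Appendix A.5. ∎

A learned reference need not be an exact posterior. One additional backward run covers this case.

**Corollary 5.7 (Inexact Reference).** Let the reference be any posterior policy, with path law $P$ and full-support terminal law $p$. Let $\bar P_x$ be the law of its backward chain (4.2) started from $x$ at time $1$, and suppose $e(x):=\mathrm{KL}(\bar P_x\|P(\cdot|X_1=x))<\infty$ for all $x$. Evaluate $\ell^{\rm ref}$ on a fresh draw from $\bar P_{X_1}$. Then $\mathcal R_{\rm KL}\ge\mathrm{KL}(q\|p)$ still holds, and the terminal law $\tilde q$ of the maximizer satisfies $\mathrm{KL}(\tilde q\|q^\star)\le\mathbb E_{q^\star}e$.

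## 6 Discussion and Conclusion

The concern of Su et al. (2026) is justified. For uniform-source DFM, a path-wise penalty can overcharge a constant change in the samples by a factor of order $\sqrt d$, and it can favor a vanishing reward error over the true reward. Tied reversal recovers the terminal KL and TV optima with the same sampler.

Our results concern continuous time and unrestricted policy classes, and we report no experiments. The lower bounds hold for all policies. The upper bound $d+1$ uses a posterior policy, while the square-root upper bound uses general single-token rates. We do not claim that the rate in Theorem 5.3 is sharp. The gradient variance and discretization error of tied reversal remain to be studied.

## Appendix A: Proofs of the Main Results

### A.1 Upper Bound in Theorem 5.1

Fix $p$ and a $B$-tilt $q$. For each $(t,i,x^{-i})$, define $\pi',m'$ from $q$ as $\pi,m$ are defined from $p$. Put $g=m'/m$ and $\Delta=\pi'-\pi$. Then $\pi'\le e^B\pi$ and $m'-m=t\Delta$. Write $\mathbb E'$ for expectation over $x^{-i}\sim q_t^{-i}$.

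Let $I(t)=\mathrm{KL}(q_t\|p_t)$. We have $I(0)=0$ and $I(t)\le\mathrm{KL}(q\|p)$. The first lemma is the usual entropy dissipation identity.

**Lemma A.1.** For $0<t<1$, $\ tI'(t)=\sum_i\mathbb E'[D(m',m)+D(\mu,\mu g)]$.

*Proof.* We have $I'=\sum_x[\partial_tq_t\log(q_t/p_t)-(q_t/p_t)\partial_tp_t]$. Insert (3.4) for both paths and use $q_t/p_t=(q_t^{-i}/p_t^{-i})g$. Since $\pi'-\mu$ sums to zero,
$$
I'=\sum_i\mathbb E'\sum_a\big[(\pi'-\mu)\log g-g(\pi-\mu)\big](a).
$$
Now substitute $t(\pi'-\mu)=m'-\mu$ and $t(\pi-\mu)=m-\mu$. ∎

We next build policies with marginals $q_t$. Changing the inflow to an unlikely token is expensive, so we allow its outflow to change instead. Let
$$
L^*=\{a:\max(\pi(a),\pi'(a))\le(1-t)\mu(a)/2\}.
$$
For $L=\emptyset$ or $L=L^*$, put $\tilde\mu=\mu-\Delta\mathbf 1_L$ and $\tilde\pi=\pi'-\Delta\mathbf 1_L$. Then $\mu/2\le\tilde\mu\le3\mu/2$, and $\tilde\pi$ equals $\pi$ on $L$ and $\pi'$ elsewhere. The two vectors have the same mass $\zeta\in[1/2,3/2]$.

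**Lemma A.2.** Use $L=\emptyset$ before a time $t_0\in[0,1]$ and $L=L^*$ after it. The rates
$$
v_t(x\to x^{i\leftarrow b})=\frac{\tilde\mu(x^i)\tilde\pi(b)}{\zeta\,m'(x^i)}
$$
define a policy with terminal law $q$. The expected integrand of (3.2) at time $t$ is at most
$$
c(t):=\sum_i\mathbb E'\big[D(\tilde\mu,\mu g)+D(\tilde\pi,\pi)\big].
$$

*Proof.* Under $q_t$ and conditionally on $x^{-i}$, the flux from $a$ to $b$ is $\tilde\mu(a)\tilde\pi(b)/\zeta$. The net inflow is $\tilde\pi-\tilde\mu=\pi'-\mu$, so $q_t$ solves the forward equation by (3.4). The rates are bounded away from time $1$, and the expected number of jumps is at most $3d/2$. This proves the first claim.

By homogeneity of $D$, the conditional cost for coordinate $i$ is
$$
\sum_{a\ne b}D\big(\tilde\mu(a)\tilde\pi(b)/\zeta,\ \mu(a)g(a)\pi(b)\big).
$$
Adding the nonnegative diagonal terms and expanding gives $D(\tilde\mu,\mu g)+D(\tilde\pi,\pi)-D(\zeta,1)$. Drop the last term. ∎

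**Lemma A.3.** If $L=\emptyset$, then $c(t)\le d\,\mathrm{KL}(q\|p)+tI'(t)$. If $L=L^*$, then $c(t)\le12(1+B)I'(t)/t$.

*Proof.* The two joint laws of $(Z,Y_t^{-i})$ have divergence $\mathrm{KL}(q\|p)$. The chain rule gives $\mathbb E'D(\pi',\pi)\le\mathrm{KL}(q\|p)$. With Lemma A.1, this proves the first bound.

For the second, we compare terms token by token and suppress the token from the notation.

*Tokens outside $L^*$.* Here $D(\tilde\mu,\mu g)=D(\mu,\mu g)$. Put $\pi^*=\max(\pi,\pi')$. We claim that $D(\pi',\pi)\le(1+B)\Delta^2/\pi^*$. If $\pi'\le\pi$, this follows from (3.1). Otherwise put $x=\pi'/\pi\in(1,e^B]$ and use
$$
\frac{(1+\log x)(x-1)^2}{x}-(x\log x-x+1)=\frac{(2x-1)(x-1-\log x)}{x}\ge0.
$$
Since $\max(m,m')\le3\pi^*$, (3.1) also gives $D(m',m)\ge t^2\Delta^2/(6\pi^*)$. Hence
$$
D(\tilde\pi,\pi)\le6(1+B)D(m',m)/t^2.
$$

*Tokens in $L^*$.* Here $D(\tilde\pi,\pi)=0$, $m\le\mu$ and $g\in[2/3,3/2]$. From $\Delta=m(g-1)/t$ we get $|\tilde\mu-\mu g|\le2\mu|g-1|/t$. Two applications of (3.1) give
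$$
D(\tilde\mu,\mu g)\le\frac{4\mu(g-1)^2}{gt^2}\le\frac{8\max(1,g)}{gt^2}D(\mu,\mu g)\le\frac{12}{t^2}D(\mu,\mu g).
$$
Sum over tokens and coordinates and apply Lemma A.1. ∎

Taking $t_0=1$ gives $\mathcal C(q|p)\le(d+1)\mathrm{KL}(q\|p)$. For general $t_0\in(0,1]$, since $I'\ge0$,
$$
\mathcal C(q|p)\le\big(dt_0+12(1+B)/t_0\big)\mathrm{KL}(q\|p).
$$
If $12(1+B)\le d$, choose $t_0=\sqrt{12(1+B)/d}$. The factor becomes $2\sqrt{12d(1+B)}\le7\sqrt{d(1+B)}$. Otherwise $d+1$ is already below this value. ∎

### A.2 Lower Bound in Theorem 5.1

Take (5.1) with $N=B-\log9\ge\max\{2.8,B/2\}$, and let $q=0.1\,\nu_0^{\otimes d}+0.9\,\nu_1^{\otimes d}$. Then $q$ is a $B$-tilt of $p$, so $\mathrm{KL}(q\|p)\le B$.

**A birth–death chain.** Put $s=\mu(V_1)\in[1/5,1/3]$ and $\sigma=t/(1-t)$. Let $k_t$ count the tokens of $X_t$ in $V_1$. At a state with count $k$, the posterior probability $W$ of mode $1$ has log-odds
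$$
\Lambda(t,k)=-N+k\log\Big(1+\frac\sigma s\Big)-(d-k)\log\Big(1+\frac{\sigma}{1-s}\Big).
$$
Under $P$, the count moves up at rate $U^+=(d-k)W/(1-t)$ and down at rate $U^-=k(1-W)/(1-t)$.

**A barrier.** Set
$$
\eta=\tfrac1{12}\min\{1,\sqrt{N/d}\},\qquad k_-=\lceil sd\rceil,\qquad k_+=\lfloor(s+\eta)d\rfloor.
$$
Since $\Gamma\ge1$, we may assume that $d$ exceeds a universal constant. Note that $\eta d\ge\sqrt d/12$.

At $k=(s+\eta)d$, the derivative of $\Lambda/d$ in $\sigma$ is
$$
\frac{\eta-\sigma(1-2s-2\eta)}{(s+\sigma)(1-s+\sigma)}\le\frac{25}{4}\Big(\eta-\frac\sigma6\Big)_+.
$$
The right side integrates to $18.75\,\eta^2\le N/(7d)$. As $\Lambda$ increases in $k$, we get $\Lambda(t,k)\le-6N/7$ for all $t<1$ and $k\le k_+$. Also $e^{\Lambda(t,k)}\le(1-t)e^{\Lambda(t,k+1)}$. Therefore
$$
\frac{U^+}{U^-}\le\frac{d-k}{k}e^{-6N/7}\quad(1\le k\le k_+),\qquad U^+\le d\quad(k<k_+). \tag{A.1}
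$$

**Crossing is unlikely.** Let $A=\{k_0\le k_-\}$ and $E=\{k_1=d\}$. On $A\cap E$, some upward jump from $k_-$ is followed by a visit to $k_++1$ before a return to $k_-$. By (A.1), the expected number of upward jumps from $k_-$ is at most $d$.

For $k_-<k\le k_+$, we have $U^+/U^-\le4e^{-6N/7}\le e^{-N/3}$. Thus $e^{Nk_t/3}$ is a supermartingale until the count leaves this range. By optional stopping, each attempt succeeds with probability at most $e^{-N(k_+-k_-)/3}$. Hence
$$
P(A\cap E)\le d\,e^{-N(\eta d-2)/3}.
$$
Data processing for the indicator of $A\cap E$ now gives, for every policy,
$$
\mathrm{KL}(Q\|P)\ge Q(A\cap E)\big(N(\eta d-2)/3-\log d\big)-\log2. \tag{A.2}
$$
A binomial variable is at most the ceiling of its mean with probability at least $1/2$, so $Q(A)\ge1/2$. If $Q$ has terminal law $q$, then $Q(A\cap E)\ge0.4$, and (A.2) is at least $cN\eta d$. Divide by $\mathrm{KL}(q\|p)\le B\le2N$. ∎

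### A.3 Proof of Theorem 5.3

Subtract constants so that $\mathbb E_\mu f_i=0$. Each $f_i$ still has range of length at most one. Constants below depend only on $\min\mu$, and we may assume that $d$ is large. Let $\tau=T/\sqrt d$, where $T\ge1$ will be of order $\sqrt{\log d}$. Then $\tau\le1/2$ and $d\tau^3\le1$.

**Step 1: the statistic is settled by time $\tau$.** The mixture coupling satisfies
$$
\mathbb E[F(Y_t)|Z]=tF(Z),\qquad \operatorname{Var}(F(Y_t)|Z)\le(1-t)/d.
$$
Put $\hat F_t(x)=\mathbb E[F(Z)|Y_t=x]$. Since $X_t$ and $Y_t$ have the same law, Jensen's inequality gives $\mathbb E|t\hat F_t(X_t)-F(X_t)|\le\sqrt{(1-t)/d}$.

By additivity and (3.3), $F(X_t)$ has drift $(\hat F_t-F)(X_t)/(1-t)$. So $F(X_t)/t$ has drift
$$
\frac{t\hat F_t(X_t)-F(X_t)}{t^2(1-t)}.
$$
Its jumps have size at most $1/(td)$ and expected rate at most $d$. Its martingale part on $[\tau,1]$ therefore has variance at most $1/(\tau d)$. It follows that
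$$
\mathbb E\Big|F(X_1)-\frac{F(X_\tau)}\tau\Big|\le\int_\tau^1\frac{dt}{t^2\sqrt{d(1-t)}}+\frac1{\sqrt{\tau d}}\le\frac CT. \tag{A.3}
$$

**Step 2: a deterministic comparison flow.** Condition on $X_0$. Identify sequences with $d$-tuples of point masses. For any tuple $y=(y^1,\dots,y^d)$ of distributions on $V$, define
$$
\Pi_t(z|y)\propto p(z)\exp\Big(\sum_i\omega_t(z^i)\,y^i(z^i)\Big),\qquad
\omega_t(a)=\log\Big(1+\frac{t}{(1-t)\mu(a)}\Big).
$$
For a sequence $y=x$, this is the law of $Z$ given $Y_t=x$. For $t\le1/2$, we have $0\le\omega_t\le Ct$. Let $\Pi_t^i$ denote the $i$th marginal, and solve
$$
\dot y_t^i=\frac{\Pi_t^i(\cdot|y_t)-y_t^i}{1-t},\qquad y_0=X_0.
$$
This equation is smooth and preserves the product of simplices.

Give each coordinate an independent clock of rate $1/(1-t)$. When clock $i$ rings, $X$ redraws token $i$ from $\Pi_t^i(\cdot|X_{t-})$. A second process $\tilde X$, also started at $X_0$, redraws it from $\Pi_t^i(\cdot|y_t)$. Couple the two draws maximally.

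Then $X$ is a run of $P$. The coordinates of $\tilde X_t$ are independent with laws $y_t^i$, and each equals its initial value with probability at least $1-t$.

**Step 3: the processes stay close.** If $\nu'\propto\nu e^{\xi}$, the triangle inequality gives
$$
\mathrm{TV}(\nu,\nu')\le\tfrac12|\mathbb E_\nu e^\xi-1|+\tfrac12\mathbb E_\nu|e^\xi-1|\le\mathbb E_\nu|e^\xi-1|. \tag{A.4}
$$
Changing one token of $x$ changes the exponent in $\Pi_t(\cdot|x)$ by at most $Ct$. With $d_H$ the Hamming distance, it follows that
$$
\mathrm{TV}\big(\Pi_t(\cdot|X_t),\Pi_t(\cdot|\tilde X_t)\big)\le Ct\,d_H(X_t,\tilde X_t).
$$

Next, $\Pi_t(\cdot|\tilde X_t)\propto\Pi_t(\cdot|y_t)e^{\xi}$, where
$$
\xi(z)=\sum_i\omega_t(z^i)\big(\mathbf 1\{\tilde X_t^i=z^i\}-y_t^i(z^i)\big).
$$
For fixed $z$, the summands are independent, centered and bounded, each with variance at most $Ct^3$. Hence $\mathbb Ee^{2\xi(z)}\le e^{Cdt^3}$ and $\mathbb Ee^{\xi(z)}\ge1$. For $t\le\tau$, this gives $\mathbb E(e^{\xi(z)}-1)^2\le Cdt^3$.

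The measure $\Pi_t(\cdot|y_t)$ is deterministic given $X_0$. We can therefore average over $z$ in (A.4), with no union bound over the support of $p$:
$$
\mathbb E\,\mathrm{TV}\big(\Pi_t(\cdot|\tilde X_t),\Pi_t(\cdot|y_t)\big)\le C\sqrt{dt^3}.
$$

Let $h(t)=\mathbb E\,d_H(X_t,\tilde X_t)$. Clocks ring at total rate at most $2d$, so
$$
h(t)\le Cd\int_0^t\big(s\,h(s)+\sqrt{d\,s^3}\big)\,ds.
$$
Grönwall's inequality yields $h(\tau)\le Cd^{3/2}\tau^{5/2}e^{C_1T^2}$.

**Step 4: conclusion.** Put $\phi(X_0)=\mathbb E[F(\tilde X_\tau)|X_0]/\tau$. Since $\operatorname{Var}(F(\tilde X_\tau)|X_0)\le\tau/d$,
$$
\mathbb E\Big|\frac{F(X_\tau)}\tau-\phi(X_0)\Big|\le CT^{3/2}e^{C_1T^2}d^{-1/4}+\frac1{\sqrt{\tau d}}.
$$
Choose $T^2=(\log d)/(8C_1)$ and combine with (A.3). We obtain $\mathbb E|F(X_1)-\phi(X_0)|\le C/\sqrt{\log d}$. Apply this bound to both runs. ∎

### A.4 Consequences for Fine-Tuning

**Proof of Corollary 5.2.** At $\beta=1/8$, the terminal optimum gives mode $1$ odds $e^3>19$. Its KL is at most $16$, and its motif probability is at most $e^8M^{-n}$.

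Both $P$ and $Q_\beta$ factor over the two blocks. If $\beta\ge d^{-2/5}$, then (4.1) bounds the path-wise KL of the first block by $1/\beta\le d^{2/5}$. By (A.2), $Q_\beta(A\cap E)=o(1)$. The reward is thus at most $1/2+o(1)$.

Suppose $\beta<d^{-2/5}$. Under $P$, each appended token is redrawn from $\mu$ at rate one, by (3.4). So the motif has probability at least $((1-e^{-1})/M)^n$ from every initial state. Formula (4.1) multiplies its odds by at least $e^{d^{3/20}}$, and $n=o(d^{3/20})$. ∎

**Proof of Corollary 5.4.** The denominator in (4.1) is at least one. Therefore
$$
2\,\mathrm{TV}(Q_\beta,P)\le\mathbb E\big|e^{r(X_1)/\beta}-e^{r(X_1')/\beta}\big|\le\beta^{-1}e^{1/\beta}\,\mathbb E|r(X_1)-r(X_1')|,
$$
and Theorem 5.3 applies. For the second claim, let $q^{(\lambda)}\propto pe^{\lambda r}$. Since $q^{(\lambda)}\ge e^{-\lambda}p$,
$$
\tfrac{d}{d\lambda}\mathbb E_{q^{(\lambda)}}r=\operatorname{Var}_{q^{(\lambda)}}(r)\ge e^{-\lambda}\operatorname{Var}_p(r).
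$$
Integrate over $[0,1/\beta]$. ∎

**Proof of Proposition 5.5.** For part 1, use the notation of Appendix A.2. Let $H_t=\sum_{y\ne X_t}(\sqrt{u_t}-\sqrt{v_t})^2(X_t\to y)$. By (3.1), it suffices to bound $\mathbb E_Q\int_0^1H_t\,dt$ from below.

Define $\psi(0)=0$ and $\delta_k:=\psi(k+1)-\psi(k)=\min\{1,2^{k-k_-}\}$. We have $\delta_{k-1}\ge\delta_k/2$, and on every edge
$$
u/2-(\sqrt u-\sqrt v)^2\le v\le2u+2(\sqrt u-\sqrt v)^2.
$$
So the drift of $\psi(k_t)$ under $Q$ is at most $\delta_{k_t}(2U^+-U^-/4)+2H_t$.

For $sd/2\le k\le k_+$, (A.1) gives $U^+/U^-\le9e^{-30/7}<1/8$, and the first term is nonpositive. For $k<sd/2$, it is at most $2d\,2^{-sd/2}$.

Restrict to $A$ and stop on reaching $k_++1$. Since $\psi(k_-)\le1$ and $\psi(k_++1)\ge\eta d-1$,
$$
(\eta d-1)\,Q(A\cap E)\le1+o(1)+2\,\mathbb E_Q\int_0^1H_t\,dt.
$$
Now use $Q(A\cap E)\ge0.4$.

For part 2, let $F$ be the fraction of tokens in $V_1$, so that $F(X_1)\in\{0,1\}$. Let $\phi(X_0)$ be its more likely value under $P$ given $X_0$. By Theorem 5.3, the event $\{F(X_1)=\phi(X_0)\}$ has $P$-probability $1-o(1)$. Hence $\phi(X_0)=1$ with probability $w+o(1)$ under both laws, and the same event has $Q$-probability at most $1-\varepsilon+o(1)$. Data processing gives $\mathrm{KL}(P\|Q)\ge-\log(1-\varepsilon)-o(1)\ge\varepsilon-o(1)$. ∎

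### A.5 Proofs of Theorem 5.6 and Corollary 5.7

**Lemma A.4.** If $\rho$ is the exact posterior of a distribution $q$, then $\ell^\rho(X)=\log q(X_1)$ almost surely under its own path law. If $q$ has full support, the identity holds on every path with finitely many single-token jumps.

*Proof.* Define $\pi,m$ from $q$. Let $x^i=a\ne b$ and $y=x^{i\leftarrow b}$. Bayes' rule gives
$$
v_t(x\to y)=\frac{\mu(a)\pi(b)}{m(a)},\qquad \bar v_t(y\to x)=\frac{\mu(a)\pi(b)}{m(b)}.
$$
When $\pi(b)>0$, their ratio is $q_t(y)/q_t(x)$. This covers almost surely all jumps of the policy, and all edges if $q$ has full support. By (3.4),
$$
\sum_{y\ne x}(\bar v_t-v_t)(x\to y)=\sum_i\frac{\pi(x^i)-\mu(x^i)}{m(x^i)}=\partial_t\log q_t(x).
$$
Thus (4.3), truncated at time $T$, telescopes to $\log q_T(X_T)$. Let $T\uparrow1$. ∎

**Part 1.** The rates (4.2) are bounded. Let $\bar Q_\nu$ be the path law obtained by drawing $X_1\sim\nu$ and running them backward in time. Take densities with respect to counting measure on state sequences and Lebesgue measure on jump times. Those of $Q$ and $\bar Q_\nu$ are
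$$
\mu^{\otimes d}(X_0)\prod_{\rm jumps}v_t\cdot e^{-\int\sum_yv_t\,dt}
\qquad\text{and}\qquad
\nu(X_1)\prod_{\rm jumps}\bar v_t\cdot e^{-\int\sum_y\bar v_t\,dt}.
$$
Their log-ratio is $\ell^\rho-\log\nu(X_1)$, with the value $+\infty$ allowed. By Lemma A.4, $\ell^{\rm ref}=\log p(X_1)$. Therefore
$$
\mathcal R_{\rm KL}=\mathrm{KL}(Q\|\bar Q_p),\qquad\mathcal R_{\rm TV}=\mathrm{TV}(Q,\bar Q_p).
$$
Data processing and the chain rule prove part 1, with $\mathrm{Gap}(\rho)=\mathrm{KL}(Q\|\bar Q_q)$.

**Part 2.** For an exact posterior, Lemma A.4 gives both equalities.

Conversely, suppose $Q=\bar Q_q$, and let $\hat q_t$ be the common marginals. The expected jump measures agree. So for almost every $t$ and all neighbors $x,y$,
$$
\hat q_t(x)\,v_t(x\to y)=\hat q_t(y)\,\bar v_t(y\to x).
$$
Fix such a $t$, a coordinate $i$ and $x^{-i}$, and define
$$
\gamma(b)=\frac{\hat q_t(x^{i\leftarrow b})\,\rho_t^i(b|x^{i\leftarrow b})}{(1-t)\mu(b)+t}.
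$$
For $x^i=a$ and every $b$,
$$
\hat q_t(x)\rho_t^i(b|x)=\big((1-t)\mu(a)+t\mathbf 1\{a=b\}\big)\gamma(b). \tag{A.5}
$$
This is the flux identity if $b\ne a$ and the definition of $\gamma$ if $b=a$.

Summing (A.5) over $a$ and $b$ gives $\sum_b\gamma(b)=\hat q_t^{-i}(x^{-i})$. Summing over $b$ alone gives
$$
\hat q_t(x)=(1-t)\mu(a)\hat q_t^{-i}(x^{-i})+t\gamma(a). \tag{A.6}
$$
The flux from $a$ to $b$ is $\mu(a)\gamma(b)$. The net inflow at $x$ along coordinate $i$ is thus $\gamma(a)-\mu(a)\hat q_t^{-i}(x^{-i})$. By (A.6), the forward equation becomes
$$
t\,\partial_t\hat q_t(x)=\sum_i\big(\hat q_t(x)-\mu(x^i)\hat q_t^{-i}(x^{-i})\big),\qquad\hat q_1=q.
$$
This linear equation no longer involves $\rho$. By (3.4), the mixture path $q_t$ solves it, so uniqueness gives $\hat q_t=q_t$ on $(0,1]$. Then (A.6) gives $\gamma=q_t^{-i}\pi$, with $\pi$ defined from $q$. Equation (A.5) is now Bayes' rule for the exact posterior.

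**Part 3.** We have
$$
\mathbb E_qr-\beta\,\mathrm{KL}(q\|p)=\beta\log\mathbb E_pe^{r/\beta}-\beta\,\mathrm{KL}(q\|q^\star).
$$
Every $q$ is the terminal law of its exact posterior. All claims therefore follow from parts 1 and 2.

**Part 4.** Let $\hat q_t$ be the marginals of $Q$. Define the fluxes
$$
\Phi_t(x,y)=\hat q_t(x)v_t(x\to y),\qquad\bar\Phi_t(x,y)=\hat q_t(y)\bar v_t(y\to x).
$$
We first show that
$$
\mathrm{Gap}(\rho)=\int_0^1D(\Phi_t,\bar\Phi_t)\,dt. \tag{A.7}
$$
Fix $T<1$. Since $\hat q_t\ge(1-t)^d\mu^{\otimes d}$, the time reversal of $Q$ on $[0,T]$ has bounded rates $\Phi_t(x,y)/\hat q_t(y)$. By (3.2), its divergence from the backward chain started at time $T$ from $\hat q_T$ equals $\int_0^TD(\Phi_t,\bar\Phi_t)\,dt$. The chain rule bounds this by $\mathrm{Gap}(\rho)$.

For the reverse inequality, fix $T'<1$ and let $T\uparrow1$. On $[0,T']$, that backward chain converges in total variation to $\bar Q_q$, because its rates are bounded and $\hat q_T\to q$. Lower semicontinuity of KL, followed by $T'\uparrow1$, proves (A.7).

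Now let $q_t^\star$ be the mixture path of $q^\star$, and set
$$
\hat q_t^\alpha=(1-\alpha)\hat q_t+\alpha q_t^\star,\qquad
\rho_t^\alpha=\frac{(1-\alpha)\hat q_t\rho_t+\alpha q_t^\star\rho_t^\star}{\hat q_t^\alpha}.
$$
Both fluxes are linear in $\hat q_t\rho_t$. Hence $\rho^\alpha$ has marginals $\hat q_t^\alpha$, and its fluxes are affine in $\alpha$.

The inequality $a\le D(a,b)+(e-1)b$ and (A.7) show that $\rho$ has a finite expected number of jumps. The same then holds for $\rho^\alpha$, so it is a policy. Finally, $D$ is jointly convex, the terminal KL is convex, and the expected reward is linear. Thus $J(\rho^\alpha)$ is concave in $\alpha$. ∎

**Proof of Corollary 5.7.** The density computation in part 1 gives $\mathbb E_{\bar P_x}\ell^{\rm ref}=\log p(x)-e(x)$. The regularizer therefore equals $\mathrm{KL}(q\|p)+\mathrm{Gap}(\rho)+\mathbb E_qe$. Maximizing the objective amounts to minimizing
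$$
\mathrm{KL}(q\|q^\star)+\mathrm{Gap}(\rho)+\mathbb E_qe.
$$
All three terms are nonnegative, and the exact posterior of $q^\star$ attains the value $\mathbb E_{q^\star}e$. ∎
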